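# Learning State Aggregations from Return Distributions: the Computational Price of the Bias–Variance Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A state aggregation lets states with similar return distributions share their samples. Given $n$ returns from each of $S\ge K^2m$ states, recorded in $m$ bins, exhaustive search over $K$-cell aggregations attains $L^1$ error $O(\text{bias}+\sqrt{\log(2K)/n})$. We ask whether an efficient method can attain this trade-off from a fixed dataset, and we prove that statistical-query (SQ) methods cannot.

For $K=m/2$ and $\log^7K\le n\le K^{1/22}$, we construct MDPs in which every state is within KL divergence $1/n$ of one of $K+1$ laws, and no sample is corrupted. Every SQ learner nevertheless has constant error, unless it makes $2^{m^{\Omega(1)}}$ queries or uses the precision afforded by $m^{\Omega(\log K/\log n)}$ states. A reduction extends the barrier to all polynomial-time estimators, assuming the hardness of a planted constraint satisfaction problem of growing arity.

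Conversely, for every MDP with $S\ge(m^2n)^{2\ell}$, one linear program attains the trade-off within a factor $O(\sqrt\ell\,(K\sqrt n)^{1/\ell})$. In the regime above it succeeds with $m^{O(\log K/\log n)}$ states, so the two exponents agree up to a constant.

## 1 Introduction

Distributional policy evaluation estimates the law of the return at every state [Bellemare et al., 2023]. A law on $m$ bins takes about $m$ returns to learn, and a large environment rarely supplies that many per state. Zamboni et al. [2023] proposed to let the returns select a representation. They fit Maximum Entropy (Max-Ent) models on aggregations of the state space, and choose among these by weighing bias against variance. There are exponentially many aggregations, so their Progressive Factorization algorithm searches greedily. It carries no guarantee of approaching the best trade-off, which leaves a basic question open.

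Q1: *Can an efficient algorithm attain the best bias–variance trade-off among all aggregations of a given size?*

The potential gain is large. Naming the cell of a state takes $\log K$ nats, and with enough states exhaustive search needs only about $\log K$ returns from each. The usual hardness of clustering does not decide the question: if the laws were known, $K$-median algorithms would give a constant-factor solution [Charikar et al., 2002].

Section 3 answers Q1 negatively for statistical-query (SQ) learners. With polynomial resources, such a learner needs $K^{\Omega(1)}$ returns per state. This holds when the bias vanishes uniformly over the states, and whether or not the learner outputs an aggregation. We extend the conclusion to arbitrary polynomial-time estimators under a hardness assumption for planted constraint satisfaction. The cause is the bias itself. Small perturbations of the laws in one cell can erase, from all low-order moments of the data, every trace of the other cells.

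Q2: *How close to the best trade-off can an efficient algorithm come?*

Section 4 gives a linear program that learns a soft aggregation. It assumes nothing about the return laws, but needs many states. Section 5 compares the two bounds. For $n\le K\le m$ and $m^{\Theta(\ell)}$ states, with $\ell$ fixed, the program loses a factor $K^{O(1/\ell)}$ in $L^1$ error. SQ learners of corresponding precision lose $K^{\Omega(1/\ell)}$ in the worst case.

## 2 Preliminaries

### 2.1 Markov Decision Processes and Distributions of Returns

Fix a discounted Markov decision process (MDP), a policy and a set of $S$ starting states. The return $\sum_t\gamma^tR_t$ is recorded in a set $\mathcal X$ of $m$ bins. Its law from state $s$ is $\eta_s\in\Delta(\mathcal X)$. Every table $(\eta_s)$ arises from some MDP: let $s$ pay one reward with law $\eta_s$ and then move to an absorbing state with zero reward.

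The data are $n$ independent returns from each state, with histogram $\hat\eta_s$. The error of an estimate $(\tilde\eta_s)$ is
$$\mathrm{err}=\mathbb E_{s\sim\mu}\|\eta_s-\tilde\eta_s\|_1,$$
where $\mu$ is uniform unless stated otherwise. These data can simulate $\lfloor Sn/2\rfloor$ i.i.d. state–return pairs, the sampling model of Zamboni et al., except with probability $Se^{-n/6}$.

Logarithms are natural. For a tensor, $\|\cdot\|_1$ is the sum of the absolute values of the entries. For a signed measure $P$, we write $P\varphi$ for the integral of $\varphi$.

### 2.2 State Aggregation

The *bias* of the best $K$-cell aggregation is
$$b_K=\min_{q_1,\dots,q_K\in\Delta(\mathcal X)}\ \mathbb E_{s\sim\mu}\min_k\|\eta_s-q_k\|_1 .$$
An MDP is *$\beta$-close to $K$ cells* if there are laws $q_1,\dots,q_K$ with $\min_kKL(\eta_s\|q_k)\le\beta$ for every $s$. Pinsker's inequality then gives $b_K\le\sqrt{2\beta}$.

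The Max-Ent model whose features are the indicators of (cell, bin) pairs assigns each cell its average law. On the corresponding partition of such an MDP, its KL bias is therefore at most $\beta$.

Our benchmark is an application of the minimum-distance method of Yatracos [1985], proved in Appendix C.

**Proposition 1** (Exhaustive search). *An estimator that searches all $K$-cell aggregations satisfies*
$$\mathbb E\,\mathrm{err}\le3b_K+4\sqrt{\frac{\log K+K^2m/S}{n}} .$$

### 2.3 Statistical Queries

An *SQ learner* [Kearns, 1998] adaptively submits functions $\varphi:\mathcal X^n\to[-1,1]$. Each answer is within a *tolerance* $\tau$ of $\mathbb E\varphi(x)$, where $s\sim\mu$ and $x\sim\eta_s^{\otimes n}$. Here $\mu$ may be any law on the starting states. Averaging over $S$ sampled states gives a tolerance of order $S^{-1/2}$.

The learner outputs a decoder $\Phi:\mathcal X^n\to\Delta(\mathcal X)$, whose error is $\mathbb E\|\eta_s-\Phi(x)\|_1$. Its computation is unrestricted. The model includes moment methods, EM and gradient methods that use the training data through such averages.

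## 3 Learning an Aggregation: A Computational Barrier

### 3.1 Lower Bounds

In this section $d,n,K,\ell$ are positive integers, $\beta\in(0,1]$, and
$$m=2d,\qquad d\ge d_0,\qquad n\ge\log m,\qquad (n/\beta)^{11\ell}\le K\le d, \tag{H}$$
where $d_0$ is an absolute constant.

**Theorem 1** (SQ lower bound). *Assume (H), and consider an SQ learner that makes at most $2^{d^{1/4}}$ queries of tolerance $\tau=d^{-\ell/16}$. There are an MDP that is $\beta$-close to $K+1$ cells, a law $\mu$ and a valid way to answer the queries, for which the learner's expected error is at least $1/4$. Consequently $\mathbb E\,KL(\eta_s\|\Phi(x))\ge1/32$.*

To go beyond SQ learners, we reduce from a planted constraint satisfaction problem (CSP). Identify $\mathcal X$ with the set $[d]\times\{\pm1\}$ of literals on $d$ variables, and let $u$ be its uniform law. An assignment $v\in\{\pm1\}^d$ gives the literal $(i,\epsilon)$ the value $v(i,\epsilon)=\epsilon v_i$.

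Put $h=n+1$ and $w=\frac12(h+1)^{-\ell}$, and let $e_j$ be the $j$-th elementary symmetric polynomial. The planted law of a clause $x\in\mathcal X^h$ is
$$Q_v(x)=m^{-h}\Big(1+w\sum_{j>\ell}e_j\big(v(x_1),\dots,v(x_h)\big)\Big). \tag{1}$$
The sum of all the $e_j$ is $\prod_t(1+v(x_t))\ge0$, and $|\sum_{j=0}^\ell e_j|\le(h+1)^\ell$. Hence $Q_v\ge\frac12u^{\otimes h}$, so half of the clauses can be regarded as noise. The truth values in any $\ell$ positions are independent and uniform.

**Theorem 2** (Reduction). *Assume (H). Suppose that an estimator has $\mathbb E\,\mathrm{err}\le1/10$ on every MDP with $S$ starting states that is $\beta$-close to $K+1$ cells. Then one can distinguish $u^{\otimes h}$ from $Q_v$, for any unknown $v$, with success probability at least $2/3$. The test uses $O(KS)$ clauses, $O(K)$ calls to the estimator, and an expected $\mathrm{poly}(S,m)$ further real-arithmetic operations.*

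For noisy planted CSPs with $\ell$-wise uniform truth values, Feldman et al. [2015] prove that statistical algorithms need about $d^{(\ell+1)/2}$ clauses at fixed arity. Sharan et al. [2018] conjecture such a bound for all polynomial-time algorithms. Our clauses have growing arity and may repeat a variable, so we need a version of that conjecture for (1): for some absolute $c>0$, no polynomial-time test succeeds with $d^{c\ell}$ clauses. Under this assumption, Theorem 2 rules out polynomial-time estimators for $S\le d^{c\ell-2}$.

### 3.2 Proof Sketch

The complete proofs are in Appendix A. One third of the mass of $\mu$ is on $K$ *signal* laws $u(1+v_k)$, with random assignments $v_k$. The other states have laws equal or close to $u$. If they were all equal to $u$, second moments would reveal the span of the $v_k$.

We hide the signal with *decoys*, whose laws are $u$ with a few small spikes added. A spike of mass $a$ costs at most $a\log m$ in KL divergence, yet it moves all $K$ statistics $\langle\eta_s,v_k\rangle$ by $\pm a$. Each signal law, in contrast, has weight only $1/(3K)$. A slight correlation among the spike locations can therefore offset all the signal laws together, up to a degree of order $\log K/\log(n/\beta)$.

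The difficulty is that a spike can produce the same return twice. A learner could locate spikes through these repetitions and read off their correlation. We prevent this by drawing the spike masses from Chebyshev nodes, and attaching to them the signs of a differentiation formula. On any statistic of $h$ returns, a signed spike then acts exactly as a derivative at $u$. The decoys subtract the first $\ell$ Taylor terms of the signal, repetitions included. The remainder has degree above $\ell$ and is nearly orthogonal to every fixed query.

## 4 Soft Aggregation by Linear Programming

We now turn to Q2. Each state will average the histograms of many partners. The partners are chosen so that the differences between paired histograms have a small moment tensor. Each pair also declares a scale $t$ and pays for it, which prevents a few badly aggregated states from dominating a high moment.

---

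**Algorithm 1** Moment-Constrained Soft Aggregation

**Require:** histograms $(\hat\eta_s)$, number of cells $K$, degree $\ell\ge1$.

1. Set $\kappa=K\lceil\sqrt n\rceil$ and $\sigma=\sqrt{11\ell/n}$. Let $\mathcal T$ be the set of integer powers of two in $[2\sigma,4+4\sigma]$.
2. Call weights $W(s,s',t)\ge0$, with $t\in\mathcal T$, *feasible* if for all $s,s'$,
$$\sum_{s'',t}W(s,s'',t)=1,\qquad\sum_tW(s,s',t)\le\kappa/S .$$
Write $\mathbb E_W$ for the expectation under the probability law $W/S$.
3. Find feasible weights that minimize
$$\mathcal J(W)=\mathbb E_W[t]+\Big\|\mathbb E_W\big[t^{1-2\ell}(\hat\eta_s-\hat\eta_{s'})^{\otimes2\ell}\big]\Big\|_1 .$$
4. **Return** $\tilde\eta_s=\sum_{s',t}W(s,s',t)\,\hat\eta_{s'}$.

---

Step 3 is a linear program in $S^2|\mathcal T|+m^{2\ell}$ variables.

**Theorem 3** (Oracle inequality). *If $S\ge(m^2n)^{2\ell}$, Algorithm 1 runs in time polynomial in $S$. For every MDP it satisfies*
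$$\mathbb E\,\mathrm{err}\le\kappa^{1/\ell}\Big(10\,b_K+90\sqrt{\ell/n}\Big).$$

The proof is in Appendix B. The bias is an average, so some states may be far from every cell. No separation between cells or minimum cell size is needed. At $\ell=\lceil\log(2\kappa)\rceil$, the bound is $O(b_K+\sqrt{\log(2Kn)/n})$.

Smoothing gives a KL guarantee. For $r_s=(1-\frac1n)\tilde\eta_s+\frac1nu$,
$$\mathbb E_{s\sim\mu}KL(\eta_s\|r_s)\le\big(1+\log(mn)\big)\Big(\frac{\mathrm{err}}2+\frac1n\Big). \tag{2}$$
Indeed, $p\log(p/r)\le(p-r)(1+\log(mn))$ whenever $1\ge p>r\ge1/(mn)$, and the bins with $p\le r$ contribute nothing positive.

## 5 Illustrative Sample Regimes

The first comparison concerns the number of states needed for a small error.

**Corollary 1.** *Let $K=m/2$ be large and $\log^7K\le n\le K^{1/22}$. Consider MDPs that are $(1/n)$-close to $K+1$ cells.*

1. *Exhaustive search has vanishing error once $S\ge m^3$.*
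2. *An SQ learner with error below $1/4$ needs more than $2^{K^{1/4}}$ queries, or tolerance $m^{-\Omega(\log K/\log n)}$.*
3. *Algorithm 1 has vanishing error, and vanishing KL error after smoothing, once $S\ge m^{C\log K/\log n}$, where $C$ is absolute.*

*Proof.* Item 1 is Proposition 1. Item 2 is Theorem 1 with $\beta=1/n$ and $\ell=\lfloor\log K/(22\log n)\rfloor$.

For item 3, use $K+1$ cells and $\ell=\lceil12\log K/\log n\rceil$. Then $\kappa\le K^2$, $\kappa^{1/\ell}\le n^{1/6}$ and $\ell=O(n^{1/3})$. The error is $O(n^{-1/6})$, and (2) gives KL error $O(n^{-1/6}\log K)$. ∎

In particular, $n=K^{o(1)}$ forces superpolynomial SQ resources.

The second comparison concerns the trade-off itself. Say that a method has *factor* $F$ if its expected error is at most $F\,(b_K+\sqrt{\log(2K)/n})$ on every MDP. Exhaustive search has factor $5$ when $S\ge K^2m$.

**Corollary 2.** *Fix $\ell$. For $n\le K\le m$ and $S\ge m^{6\ell}$, Algorithm 1 has factor $O(\sqrt\ell\,K^{2/\ell})$. There are arbitrarily large $n\le K\le m$ for which every SQ learner with the resources of Theorem 1 has factor at least $K^{1/(45\ell)}$.*

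*Proof.* The first claim follows from $\kappa\le K^2$. For the second, apply Theorem 1 with $d+1$ cells, $n=\lfloor d^{1/(22\ell)}\rfloor$ and $\beta=1/n$. The benchmark is then at most $d^{-1/(44\ell)+o(1)}$. ∎

The barrier concerns fixed datasets in which every state is lightly sampled. It disappears if the learner may restart repeatedly from a few states, as we show in Appendix C.

**Proposition 2** (Restarts). *With $mn$ additional returns from each of $\kappa$ randomly chosen states, a polynomial-time estimator has $\mathbb E\,\mathrm{err}\le6b_K+O(\sqrt{\log(2Kn)/n})$.*

## 6 Discussion

### 6.1 Related Works

**State Aggregation and Discrete Mixtures.** Zamboni et al. [2023] bound the error of a fitted Max-Ent model and use the bound to guide refinement. Jain and Orlitsky [2020] learn exactly rank-$K$ tables in polynomial time, with nearly $K$ samples per row. Rabani et al. [2014] recover exact mixtures of $K$ discrete laws from $2K-1$ observations per draw. Chaudhuri and McGregor [2008] and Cicalese and Laber [2018] study the approximability of KL clustering when the laws are given. Our results concern approximate structure and unknown laws, with far fewer than $K$ observations of each.

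**Moment Methods.** Trade-offs with exponent $1/\ell$ are known for clustering Gaussian and related mixtures [Hopkins and Li, 2018; Kothari et al., 2018; Diakonikolas et al., 2018]. Algorithm 1 builds on Steinhardt et al. [2018], who reconstruct each point from the others using capped weights. Qiao and Valiant [2018] and Chen et al. [2020] use higher moments to learn one discrete law from untrusted batches. We add a linear relaxation and pairwise scales, which give a guarantee in terms of the average bias.

For exact spherical Gaussian mixtures, Li and Liu [2022] and Diakonikolas and Kane [2024] avoid quasi-polynomial time by representing high moments implicitly. Theorem 1 shows that no SQ method achieves the analogous improvement for discrete laws under a small KL bias.

**SQ Lower Bounds.** Hiding structure by matching moments follows Feldman et al. [2015] and Diakonikolas et al. [2017]. The closest trade-offs we know are for list decoding with adversarial outliers [Diakonikolas et al., 2018] and for Gaussian mixtures with unknown bounded covariances [Diakonikolas et al., 2023]. Those constructions are free to choose the outliers or the noise covariance. Here every batch must be i.i.d. from a law close to that of its cell, and the cancellation must come from the bias alone. Chebyshev polynomials also appear in statistical lower bounds by moment matching, for example in Wu and Yang [2019].

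### 6.2 Conclusions and Future Works

From a fixed dataset, the best bias–variance trade-off over aggregations is statistically attainable but out of reach of polynomial SQ learners. A linear program matches the lower bound up to the constant in the exponent. It needs very many states, and we do not claim that it is practical or that it is itself an SQ algorithm.

Three questions remain: the sharp constant in the exponent, a KL analogue of Theorem 3 that is linear in the KL bias, and a reduction from a CSP of constant arity.

## A Main Proof and Lemmas

This appendix proves Theorems 1 and 2. Condition (H) gives $n\le d^{1/11}$ and $\ell\le\log d\le n$. Since $n\ge\log m$, a large $d_0$ makes $n$ as large as we need.

**Contribution Highlights.** Lemma 1 is the classical differentiation formula behind Markov's polynomial inequality. Lemmas 2 and 3 are the new construction. Lemma 4 is the standard correlation argument of Feldman et al. [2017].

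### Initial Step: Spikes as Derivatives

Set $A=\beta/n^2$ and $\Omega=2h^2/A\le3n^4/\beta$.

**Lemma 1.** *There are a finitely supported random variable $a\in[0,A]$ and a function $\omega$ with $|\omega|=\Omega$, such that $\mathbb E[\omega(a)f(a)]=f'(0)$ for every polynomial $f$ of degree at most $h$.*

*Proof.* Take the nodes $\alpha_i=\frac A2(1-\cos(i\pi/h))$ for $0\le i\le h$. Lagrange interpolation gives $f'(0)=\sum_ic_if(\alpha_i)$, where
$$c_0=-\sum_{j\ge1}\frac1{\alpha_j},\qquad c_i=\frac1{\alpha_i}\prod_{j\ne0,i}\frac{\alpha_j}{\alpha_j-\alpha_i}\quad(i\ge1).$$
Thus $c_i$ has sign $(-1)^{i+1}$. The Chebyshev polynomial $f(a)=T_h(1-2a/A)$ has $f(\alpha_i)=(-1)^i$ and $f'(0)=-\Omega$, so $\sum_i|c_i|=\Omega$. Let $a=\alpha_i$ with probability $|c_i|/\Omega$, and put $\omega(\alpha_i)=\Omega\operatorname{sign}(c_i)$. ∎

Define a law $\Pi$ on *decoys* $z=(j,a_1,\dots,a_j,y_1,\dots,y_j)$. Draw $j$ uniformly from $[\ell]$. Then draw the $a_i$ as in Lemma 1 and the $y_i$ from $u$, all independently. The return law of $z$ is
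$$\eta_z=u+\sum_{i=1}^ja_i(\delta_{y_i}-u).$$
Since $\sum_ia_i\le\beta/n$, this is a probability law. By convexity,
$$KL(\eta_z\|u)\le\frac\beta n\log m\le\beta,\qquad\|\eta_z-u\|_1\le\frac2n. \tag{3}$$

For an assignment $v$, let $q_v=u(1+v)$, the uniform law on its true literals. Write $v(x)=(v(x_1),\dots,v(x_h))$ for $x\in\mathcal X^h$, and define signed measures
$$L_v(x)=m^{-h}\sum_{j=1}^\ell e_j(v(x)),\qquad D_v(x)=m^{-h}\sum_{j>\ell}e_j(v(x)).$$
Both have total mass zero, and
$$q_v^{\otimes h}=u^{\otimes h}+L_v+D_v,\qquad Q_v=u^{\otimes h}+wD_v .$$
With $v'$ a uniform assignment, put $\bar L=\mathbb E_{v'}L_{v'}$ and
$$g_v(z)=\frac\ell{j!}\prod_{i=1}^j\omega(a_i)\,\Big(\prod_{i=1}^jv(y_i)-\mathbb E_{v'}\prod_{i=1}^jv'(y_i)\Big).$$

**Lemma 2.** *For every $v$, $\ \mathbb E_{z\sim\Pi}[g_v(z)\,\eta_z^{\otimes h}]=L_v-\bar L$. In particular, $\mathbb E_\Pi g_v=0$.*

*Proof.* Fix $x\in\mathcal X^h$, and let $F(p)=\prod_tp(x_t)$. This is a polynomial of degree $h$ on $\mathbb R^m$. Condition on $j$ and the $y_i$, and apply Lemma 1 to each $a_i$ in turn:
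$$\mathbb E_a\Big[\prod_i\omega(a_i)\,F(\eta_z)\Big]=\nabla^jF(u)[\delta_{y_1}-u,\dots,\delta_{y_j}-u].$$
Multiply by $\prod_iv(y_i)$ and average over the $y_i$. Since $\mathbb E\,v(y)=0$, we have $\mathbb E[v(y)(\delta_y-u)]=uv$, the pointwise product. By multilinearity, the result is
$$\nabla^jF(u)[uv,\dots,uv]=\frac{d^j}{d\lambda^j}\Big|_{\lambda=0}m^{-h}\prod_t\big(1+\lambda v(x_t)\big)=j!\,m^{-h}e_j(v(x)).$$
Multiplying by $\ell/j!$ and averaging over $j$ gives $L_v(x)$. The same computation for $v'$ gives $\bar L(x)$. Summing over $x$ proves the last claim. ∎

### Intermediate Step: The Hard MDPs

Draw $V=(v_1,\dots,v_K)$ independently and uniformly, and let $G_V=\frac1K\sum_kg_{v_k}$. Call $V$ *good* if $|G_V(z)|\le1/2$ for every decoy $z$.

**Lemma 3.** *$V$ is good with probability at least $1-m^{-2}$. Moreover, $|g_v(z)|\le K/2$ for all $v$ and $z$.*

*Proof.* Let $B=\ell\,\Omega^\ell\le(6n^4/\beta)^\ell$. By (H), $K/B^2\ge n^3/36$. For fixed $z$, the variable $g_v(z)$ has mean zero and lies in an interval of length $2B$. Hence $|g_v(z)|\le2B\le K/2$.

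Hoeffding's inequality gives $\Pr(|G_V(z)|>1/2)\le2e^{-K/(8B^2)}$. The value $|G_V(z)|$ depends on $z$ only through $(y_1,\dots,y_j)$, which has at most $2m^\ell$ values. The failure probability is therefore at most $4m^\ell e^{-n^3/288}$. This is at most $m^{-2}$, because $\ell$ and $\log m$ are at most $n$. ∎

For good $V$, define an MDP and a law $\mu_V$ with three groups of starting states.

| Group | Return law | Mass under $\mu_V$ |
|---|---|---|
| one uniform state | $u$ | $1/3$ |
| signal states $k\in[K]$ | $q_{v_k}$ | $1/(3K)$ each |
| decoys $z$ | $\eta_z$ | $\Pi(z)(1-G_V(z))/3$ |

The masses are nonnegative by goodness, and they sum to one by Lemma 2. By (3), the MDP is $\beta$-close to $K+1$ cells, with laws $u,q_{v_1},\dots,q_{v_K}$.

By Lemma 2, the law of $h$ returns from a state drawn from $\mu_V$ is
$$P_V=P_*+\frac1{3K}\sum_{k=1}^KD_{v_k},\qquad P_*=\frac13\Big(2u^{\otimes h}+\bar L+\mathbb E_\Pi\eta_z^{\otimes h}\Big). \tag{4}$$
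All the terms $L_{v_k}$ have cancelled, and the signed measure $P_*$ does not depend on $V$.

**Lemma 4.** *Let $\tau=d^{-\ell/16}$. For every $\varphi:\mathcal X^h\to[-1,1]$ and a uniform assignment $v$,*
$$\Pr(|D_v\varphi|>\tau)\le2e^{-\sqrt d/3}.$$

*Proof.* Let $\psi_v=m^hD_v$ and $\rho=\frac1d\sum_iv_iv_i'$. Under $u$, the values $v(y)$ and $v'(y)$ are centered with covariance $\rho$. In $L^2(u^{\otimes h})$ we therefore have
$$\langle\psi_v,\psi_{v'}\rangle=\sum_{j>\ell}\binom hj\rho^j .$$
This is always at most $2^h$. If $|\rho|\le d^{-1/4}$, then $h\le d^{1/8}$ bounds it by $\sum_{j>\ell}d^{-j/8}/j!\le\tau^2/2$. For fixed $v$ and uniform $v'$, the event $|\rho|>d^{-1/4}$ has probability at most $2e^{-\sqrt d/2}$.

Suppose that $\mathcal B=\{v:D_v\varphi>\tau\}$ has probability $\theta>0$. Draw $v,v'$ independently and uniformly from $\mathcal B$. Cauchy–Schwarz gives
$$\tau^2\le\|\mathbb E\psi_v\|^2=\mathbb E\langle\psi_v,\psi_{v'}\rangle\le\frac{\tau^2}2+\frac{2^{h+1}e^{-\sqrt d/2}}\theta .$$
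Hence $\theta\le2^{h+2}d^{\ell/8}e^{-\sqrt d/2}\le e^{-\sqrt d/3}$. Apply the same argument to $-\varphi$. ∎

### Final Step

**Proof of Theorem 1.** Regard each query as a function on $\mathcal X^h$ that ignores its last argument. The oracle answers $P_*\varphi$ whenever this is within $\tau$ of $P_V\varphi$, and answers exactly otherwise.

Fix the learner's random seed, and run it on the answers $P_*\varphi$. This run determines at most $2^{d^{1/4}}$ queries and a decoder $\Phi$, all independent of $V$. By (4) and Lemmas 3 and 4, $V$ is good and the true run coincides with this one, except with probability
$$\delta\le m^{-2}+2K\,2^{d^{1/4}}e^{-\sqrt d/3}.$$

Let $v$ be uniform and $x\sim q_v^{\otimes n}$. Define $f=v$ on the literals whose variables do not occur in $x$, and $f=0$ elsewhere. Then $\langle q_v,f\rangle\ge1-n/d$. Given $x$, the unseen coordinates of $v$ are still uniform, so $\mathbb E\langle\Phi(x),f\rangle=0$. It follows that
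$$\mathbb E\|q_v-\Phi(x)\|_1\ge1-n/d .$$

The signal states have mass $1/3$, and every $L^1$ error is at most $2$. The error of the true run, multiplied by the indicator that $V$ is good, thus has expectation at least $\frac13(1-n/d-2\delta)\ge1/4$. After averaging over the seed, some good $V$ has expected error at least $1/4$. The KL bound follows from the inequalities of Pinsker and Jensen. ∎

**Proof of Theorem 2.** We describe one round of the test. Flip the signs of a uniformly random set of variables in all the clauses of the round. In the planted case, the clauses then follow $Q_{v_K}$ with $v_K$ uniform. Draw $v_1,\dots,v_{K-1}$ independently.

*Simulating the data.* Let $c=1+\frac1K-\frac1{Kw}$. Condition (H) gives $Kw\ge2$, so $c\in[\frac12,1]$. Applying Lemma 2 to $v_K$ alone yields
$$P_V=\frac{Q_{v_K}}{3Kw}+\frac13\Big(c\,u^{\otimes h}+\frac{\bar L}K\Big)+\frac1{3K}\sum_{k<K}q_{v_k}^{\otimes h}+\frac13\mathbb E_\Pi\Big[\Big(1-\frac1K\sum_{k<K}g_{v_k}(z)\Big)\eta_z^{\otimes h}\Big].$$
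The four terms have known masses. For good $V$, each can be sampled without knowing $v_K$:

- The first uses an input clause.
- For the second, propose uniform $v'$ and $x$, and use rejection sampling with weight $c+\frac1K\sum_{j=1}^\ell e_j(v'(x))\in[\frac14,\frac54]$.
- The third is sampled directly.
- For the fourth, propose $z\sim\Pi$ and use the displayed weight, which lies in $[0,2]$ by goodness and Lemma 3. Then draw $h$ returns from $\eta_z$.

In all other cases, clip the last weight to $[0,2]$. Before clipping it has mean one and is at most $K$, so the expected number of proposals remains $O(K)$.

*The statistic.* Generate $S-1$ sequences in this way. Insert a fresh input clause $x$ at a uniformly random position among them. Run the estimator on the first $n$ entries of all $S$ sequences, and let $\tilde\eta$ be its estimate at the position of $x$.

For each variable not occurring in $x_1,\dots,x_n$, predict its literal with the larger $\tilde\eta$-mass, breaking ties in a fixed way. Set $Y=1$ if $x_h$ is a predicted literal, $Y=-1$ if it is the negation of one, and $Y=0$ otherwise. In the uniform case, $\mathbb EY=0$.

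*The planted case.* Fix a good $V$, and let $Y_V(x)$ be the mean of $Y$ given $V$ and $x$. The measures $P_*$ and $u^{\otimes h}$ are invariant under negating all occurrences of any one variable. If the variable of $x_h$ is new, negating it changes the sign of $Y_V$. Hence
$$P_*Y_V=u^{\otimes h}Y_V=0. \tag{5}$$

Suppose for the moment that $x\sim P_V$. The estimator then receives data from $S$ states whose laws are drawn independently according to $\mu_V$. Its expected error at the random position is at most $1/10$. Condition on the law at that position, on $x_1,\dots,x_n$ and on $\tilde\eta$. The conditional mean of $Y$ is:

- zero, for the law $u$;
- at least $-2/n$ for a decoy, by (3);
- at least $1-n/d-2\|q_v-\tilde\eta\|_1$ for a signal law $q_v$, since each wrong prediction contributes at least $1/d$ to that distance.

Therefore $P_VY_V\ge\frac13-\frac nd-\frac2n-\frac15\ge\frac1{10}$. By (4) and (5),
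$$\frac1K\sum_kD_{v_k}Y_V\ge\frac3{10}.$$

In the actual test, $x\sim Q_{v_K}$, and $Q_{v_K}Y_V=wD_{v_K}Y_V$ by (5). Both goodness and $Y_V$ are invariant under permutations of $v_1,\dots,v_K$. Since $w\ge1/K\ge2/m$,
$$\mathbb EY\ge\tfrac3{10}\,w(1-m^{-2})-m^{-2}\ge w/4 .$$

Average $Y$ over $O(w^{-2})=O(K)$ independent rounds and compare the result with $w/8$. Hoeffding's inequality gives the required success probability. Each round uses at most $S$ clauses and one call to the estimator. ∎

## B Proof of the Oracle Inequality

Fix laws $q_1,\dots,q_K$ and cells $k(s)$ that attain $b_K$. Put $\xi_s=\hat\eta_s-\eta_s$. We repeatedly use $K/\kappa\le n^{-1/2}\le\sigma$.

**Lemma 5.** *For $j\le2\ell$ and all $s,s'$,*
$$\|\mathbb E\xi_s^{\otimes j}\|_1\le\sigma^j,\qquad\|\mathbb E(\hat\eta_s-\hat\eta_{s'})^{\otimes2\ell}\|_1\le(\|\eta_s-\eta_{s'}\|_1+2\sigma)^{2\ell}.$$

*Proof.* The first bound is immediate for $j\le1$, so let $j\ge2$. The vector $\xi_s$ is the average of $n$ independent centered vectors, each of $L^1$ norm at most $2$. In the expansion of $\mathbb E\xi_s^{\otimes j}$, a tuple of sample indices contributes only if none of its indices occurs exactly once.

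Such a tuple has at most $r=\lfloor j/2\rfloor$ distinct indices. If $r\le n$, there are at most $\binom nrr^j\le(enr)^{j/2}$ such tuples. If $r>n$, there are at most $n^j\le(enr)^{j/2}$. Each contributes at most $(2/n)^j$ to the norm, for a total of $(4er/n)^{j/2}\le\sigma^j$.

The second bound is trivial for $s=s'$. Otherwise, expand the tensor power of $(\eta_s-\eta_{s'})+\xi_s-\xi_{s'}$. The two noise vectors are independent, and the norm is multiplicative over tensor products and invariant under permuting factors. The first bound and the multinomial theorem finish the proof. ∎

**Lemma 6.** $\mathbb E\min_W\mathcal J(W)\le8b_K+22\sigma$.

*Proof.* We construct feasible weights $W^\circ$ that do not depend on the data. If the cell of $s$ has at least $S/\kappa$ states, choose $s'$ uniformly from that cell. Otherwise choose $s'$ uniformly from all states. Let $t$ be the smallest element of $\mathcal T$ that is at least $\|\eta_s-\eta_{s'}\|_1+2\sigma$.

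The small cells contain at most a fraction $K/\kappa$ of the states, so
$$\mathbb E_{W^\circ}t\le2\,(2b_K+2K/\kappa+2\sigma)\le4b_K+8\sigma .$$
Let $M$ be the tensor in $\mathcal J(W^\circ)$. Lemma 5 gives $\|\mathbb EM\|_1\le\mathbb E_{W^\circ}t$.

Under $W^\circ/S$, the pairs that involve a given state have mass at most $3/S$. Also $t^{1-2\ell}\le2\sigma n^\ell$, and the entries of $(\hat\eta_s-\hat\eta_{s'})^{\otimes2\ell}$ lie in $[-1,1]$. Changing the returns of one state thus changes each entry of $M$ by at most $12\sigma n^\ell/S$. By the bounded-differences form of the Efron–Stein inequality, each entry has standard deviation at most $6\sigma n^\ell/\sqrt S$.

Summing over the $m^{2\ell}$ entries gives $\mathbb E\|M-\mathbb EM\|_1\le6\sigma$. Adding the three bounds proves the lemma. ∎

**Lemma 7.** *Let $\Xi=\|\frac1S\sum_s\xi_s^{\otimes2\ell}\|_1$. For every dataset and every feasible $W$, the estimate in Step 4 satisfies*
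$$\mathrm{err}\le2b_K+2\sigma+\kappa^{1/\ell}\big(\mathcal J(W)+\Xi^{1/(2\ell)}\big).$$

*Proof.* Let $f_s\in\{\pm1\}^m$ be a sign vector of $\tilde\eta_s-q_{k(s)}$. Draw $(s,s',t)\sim W/S$ and put $k=k(s)$. Then
$$\mathrm{err}\le b_K+\mathbb E\langle\hat\eta_{s'}-q_k,f_s\rangle. \tag{6}$$

The objective controls fixed test vectors, whereas $f_s$ depends on $s$. We remove this dependence by resampling. Given $(k,s')$, let $(s^*,t^*)$ be a conditionally independent copy of $(s,t)$. Then $(s^*,s',t^*)\sim W/S$ and $k(s^*)=k$.

Let $P(k,s')$ be the probability mass function of $(k,s')$, and let $\mathcal E$ be the event $P(k,s')\ge1/(\kappa S)$. There are $KS$ such pairs, so $\Pr(\mathcal E^c)\le K/\kappa$. The event $\mathcal E^c$ contributes at most $2\sigma$ to (6).

On $\mathcal E$, each value of $s$ has conditional probability, given $(s^*,s',t^*)$, at most
$$\frac{\kappa}{S^2P(k,s')}\le\frac{\kappa^2}S .$$
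Every nonnegative function $\Psi$ therefore satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal E}\Psi(f_s;s^*,s',t^*)\big]\le\kappa^2\max_{f\in\{\pm1\}^m}\mathbb E\,\Psi(f;s^*,s',t^*). \tag{7}$$

On $\mathcal E$, split
$$\hat\eta_{s'}-q_k=(\hat\eta_{s'}-\hat\eta_{s^*})+\xi_{s^*}+(\eta_{s^*}-q_k).$$
The third term contributes at most $b_K$.

Put $\lambda=\kappa^{1/\ell}$, and recall that $\langle M,f^{\otimes2\ell}\rangle\le\|M\|_1$ for every tensor $M$ and sign vector $f$. By Hölder's inequality and (7), the second term contributes at most $(\kappa^2\Xi)^{1/(2\ell)}=\lambda\,\Xi^{1/(2\ell)}$.

For the first term, let $X=\langle\hat\eta_{s'}-\hat\eta_{s^*},f_s\rangle$, and use $|X|\le\lambda t^*+(\lambda t^*)^{1-2\ell}X^{2\ell}$. Since $\kappa^2\lambda^{1-2\ell}=\lambda$, inequality (7) bounds its contribution by $\lambda\mathcal J(W)$. ∎

**Proof of Theorem 3.** Each entry of the tensor in $\Xi$ is an average of $S$ independent variables in $[-1,1]$. With Lemma 5, this gives
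$$\mathbb E\,\Xi\le\sigma^{2\ell}+m^{2\ell}/\sqrt S\le2\sigma^{2\ell},$$
and hence $\mathbb E\,\Xi^{1/(2\ell)}\le2\sigma$. Lemmas 6 and 7 yield $\mathbb E\,\mathrm{err}\le\kappa^{1/\ell}(10b_K+26\sigma)$, and $26\sqrt{11}<90$.

Since $S\ge(m^2n)^{2\ell}$, the linear program has rational coefficients and total size polynomial in $S$. ∎

## C Further Instrumental Results

We use the standard maximal inequality. Suppose each of $J$ quantities is an average of $N$ independent variables in $[-1,1]$, minus its mean. Then their maximum has expectation at most $\sqrt{2\log J/N}$.

**Proof of Proposition 1.** Let $\mathcal F$ consist of the tables in $\{\pm1\}^{S\times m}$ with at most $K^2$ distinct rows, so that $|\mathcal F|\le K^{2S}2^{K^2m}$. Define the seminorm
$$\|p\|_{\mathcal F}=\max_{f\in\mathcal F}\frac1S\sum_s\langle p_s,f_s\rangle .$$
It is at most the average $L^1$ norm of the rows. Equality holds for the difference of two tables with at most $K$ distinct rows each.

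Let $\tilde\eta$ minimize $\|\tilde\eta-\hat\eta\|_{\mathcal F}$ over tables of laws with at most $K$ distinct rows. Let $q$ be such a table attaining $b_K$. Then
$$\mathrm{err}\le b_K+\|\tilde\eta-q\|_{\mathcal F}\le b_K+2\|q-\hat\eta\|_{\mathcal F}\le3b_K+2\|\hat\eta-\eta\|_{\mathcal F}.$$
Apply the maximal inequality with $N=Sn$. ∎

**Proof of Proposition 2.** Draw $\kappa$ anchor states independently and uniformly. Estimate the law of each by the histogram of its $mn$ new returns, which has expected $L^1$ error at most $n^{-1/2}$.

A cell of mass $p$ in the best aggregation receives no anchor with probability at most $e^{-\kappa p}$. The missed cells therefore have expected mass at most $K/(e\kappa)$. The first anchor in any other cell is uniform on that cell. Hence the average distance from $\eta_s$ to the nearest anchor histogram has expectation at most $2b_K+2n^{-1/2}$.

For each state, select an anchor histogram by the minimum-distance rule above. Use as tests the at most $2\kappa^2$ sign vectors of pairwise differences and their negatives. The same argument bounds the expected error by
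$$3\,(2b_K+2n^{-1/2})+2\sqrt{2\log(2\kappa^2)/n}.\qquad∎$$
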